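# A Polynomial Finite Method for a Class of Nonseparable Allocation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We allocate m resources to n tasks so as to minimize a convex, decreasing function of the tasks' potentials. The function need not be separable, but it must be "U-regular." This class contains every sum, however long, of differentiable, strictly convex functions of linear forms whose coefficients are integers of size at most U. The probability of missing a moving target is an example with U=1. If the effectiveness coefficients are integers of size at most W, an exact optimum is found after solving the equality constrained subproblems of at most m+n bases. The remaining work consists of gradient evaluations, exact line searches and real arithmetic, and is polynomial in m, n, log U and log W. These bounds do not depend on the resource levels, on degeneracy, or on any feature of the objective other than U. The method also extends Tardos's theorem from linear to U-regular objectives, given the same subroutines.

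## 1. Introduction

Our subject is the program P1 of Washburn (1989, 1995):

$$\text{minimize } f(y_1,\ldots,y_n)$$

$$\text{subject to}\quad \sum_{i=1}^m E(i,j)x_{ij}=y_j;\quad 1\le j\le n,$$

$$\sum_{j=1}^n x_{ij}=b_i;\quad 1\le i\le m,$$

$$x_{ij}\ge 0;\quad 1\le i\le m,\ 1\le j\le n.$$

The $b_i$ are nonnegative reals. The E(i,j) are integers between 0 and W, with a positive entry in every row; rational data can be put in this form by changing the unit of each resource. The function f is convex and differentiable on all of $R^n$, and its partial derivatives are negative at every feasible y. A pair (i,j) with E(i,j)>0 is an "edge," and a "basis" is a forest of edges that meets every row. The subproblem P2(G) of a basis G is P1 with the sign constraints removed and the allocations outside G held at 0.

Washburn's methods solve one such subproblem after another. They are finite because, barring degeneracy, no basis repeats, and the resulting bound is exponential. His examples are separable, the principal one being search for a stationary target.

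A moving target destroys separability (Brown (1980), Washburn (1983)). Let a column be a region at a particular time, and let a row be a type of searcher at a particular time. A path ω of the target is a set of columns. If ω has probability $p_\omega$, then random search fails with probability

$$f(y)=\sum_\omega p_\omega\exp\Big(-\sum_{j\in\omega}y_j\Big).\qquad(1)$$

There may be exponentially many paths, and their probabilities may differ by arbitrary factors. An allocation whose value is nearly optimal can then be far from every optimal allocation. The usual convergence bounds for convex programming therefore do not say how long it takes to find the optimal allocation or its basis.

We show that **m+n bases suffice**, for (1) and for every objective that is U-regular in the sense of section 2. The other work is polynomial in m, n, log U and log W (Theorem 7). The method never sees the terms of f. It learns about f only by evaluating gradients, making exact line searches, and solving P2(G). We count operations on real numbers, square roots included. Some nonlinear subroutine is unavoidable, since even separable allocation problems have no strongly polynomial algorithm that uses algebraic operations alone (Hochbaum (1994)).

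Bounds of this type begin with Tardos (1986), who solved linear programs in a number of operations that depends only on the size of the constraint matrix. For linear programs even the dependence on the size of the entries has recently been removed (see Li, Tang, and Fang (2026), who improve an algorithm of OpenAI). The closest nonlinear results known to us are these:

- Granot and Skorin-Kapov (1990) treat strictly convex quadratic objectives, with a bound that depends on the size of the Hessian.
- Cui, Li, and Miao (2026) treat separable convex quadratic objectives without that dependence.
- Orlin (2010) solves P1 with $f=-\sum V_j\ln y_j$ in strongly polynomial time.
- Végh (2016) treats separable convex costs on ordinary networks, given subroutines that include an equality constrained solver.
- Hochbaum and Shanthikumar (1990) approximate the optimal point of a separable convex program with an integer matrix.

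All of these need an objective that is quadratic or is presented term by term, which for (1) would mean a variable for each path. Theorem 8 gives a bound of Tardos's type for any integer constraint matrix and any U-regular objective.

The main idea is to replace each gradient by a short integer vector that has the same sign on all short integer directions. For a regular objective the replacement is still a valid cut, and the depth of that cut is at least proportional to the *distance* to the optimum, however badly f is conditioned.

## 2. Regular Objective Functions

In sections 2–4, F is a differentiable function on $R^N$ with gradient F′, and U is a positive integer. We write $\|v\|$ for the sum of the absolute values of the components of v, and $|v|$ for the largest of them.

**Definition:** A **form** is an integer vector a with $|a|\le U$. A vector g **conforms** to v if $a\cdot v>0$ for every form a with $a\cdot g>0$.

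The negative of a form is a form, so conformity means that $a\cdot g$ either is 0 or has the sign of $a\cdot v$. Unit vectors are forms, so the same is true of each component.

Let Z be the subspace of those g for which $F'(x+tg)=F'(x)$ for all x and t. If $g\in Z$, then $F(x+tg)-F(x)$ has zero gradient in x. It follows that $F'(x)\cdot g$ does not depend on x.

**Definition:** F is **U-regular** if $[F'(x+v)-F'(x)]\cdot g>0$ for all x, v and g such that g conforms to v and $g\notin Z$.

For a regular function, therefore,

$$[F'(x+v)-F'(x)]\cdot g\ge 0\ \text{ whenever g conforms to v, with equality only if } g\in Z.\qquad(2)$$

The case g=v shows that F is convex, and strictly convex on every line not parallel to Z. It also follows from (2) that a sum of U-regular functions is U-regular.

Example 1: Let $F(x)=\sum_k\varphi_k(a_k\cdot x)$, where the $a_k$ are forms and each $\varphi_k$ is differentiable on R and either strictly convex or affine. The left side of (2) is

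$$\sum_k\big[\varphi_k'(a_k\cdot x+a_k\cdot v)-\varphi_k'(a_k\cdot x)\big](a_k\cdot g).$$

Every term is nonnegative. If all are 0, then $a_k\cdot g=0$ for every strictly convex $\varphi_k$, so $g\in Z$. Thus F is U-regular, whatever the number and relative sizes of its terms. In particular (1) is 1-regular.

Example 2: Let F have a continuous, positive definite Hessian H that is at each point a nonnegative combination $\sum w_a aa^T$ over forms a. The weights may vary with the point. If $g\ne0$ conforms to v, then $g^THv=\sum w_a(a\cdot g)(a\cdot v)>0$, and integration from x to x+v shows that F is U-regular. There are three useful special cases.

a) H is diagonally dominant. The forms $e_i$ and $e_i\pm e_j$ suffice, so U=1.

b) $H^{-1}$ is diagonally dominant. Expand $H^{-1}$ as in a). By the Cauchy–Binet formula its adjugate is a nonnegative combination of matrices $uu^T$, where each u spans the solutions of N−1 independent equations of the types $u_i=0$ and $u_i=\pm u_j$. The sign vector of u solves the same equations, so again U=1.

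c) H has condition number at most κ at each point. Then $U=\lceil6N^2\kappa\rceil$ suffices; decompositions of this kind go back to Motzkin and Wasow (1953). Scale H so that its eigenvalues lie in [1,κ], and write $H-I/2=\sum_{k=1}^N v_kv_k^T$ with $|v_k|\le\sqrt\kappa$. Round the components of each $v_k$ to multiples of 1/q, where $q=\lceil4N^2\sqrt\kappa\rceil$. Each entry of the sum changes by at most 1/(2N), so H minus the rounded sum is diagonally dominant. Each rounded vector becomes a form when multiplied by q.

Thus log U is never much larger than the logarithm of N times the condition number, and U can be 1 when the condition number is unbounded. From now on F is U-regular and $D=(NU)^N$.

**Theorem 1:**

a) Every v can be written as $\sum_k t_kg_k$ with at most N terms, where each $t_k>0$ and each $g_k$ is a nonzero integer vector that conforms to v and has $\|g_k\|\le D$.

b) The orthogonal complement of Z is spanned by forms. It can be computed from N+1 gradients by linear algebra.

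**Proof of part a):** The vectors conforming to v are those g with $a\cdot g\ge0$ for every form a such that $a\cdot v\ge0$. They make up a polyhedral cone that contains v and lies in an orthant. Each extreme ray is determined by N−1 independent forms, so by Cramer's rule it contains an integer vector with components of size at most $(N-1)!\,U^{N-1}$. Carathéodory's theorem gives the decomposition.

**Proof of part b):** Choose $v\in Z$ so that the only forms orthogonal to v are those orthogonal to all of Z. Let g be orthogonal to all of these forms. For small δ>0 the vector v+δg conforms to v. Since $F'(x+v)=F'(x)$, (2) gives $v+\delta g\in Z$, and hence $g\in Z$. This proves the first statement.

For the computation, keep a subspace of Z and a subspace of $Z^\perp$, both initially zero. Take any $g\ne0$ orthogonal to both, and let $w=F'(g)-F'(0)$, which lies in $Z^\perp$. If $w\cdot g=0$, then $g\in Z$ by (2), and g enlarges the first subspace. Otherwise w enlarges the second. After N steps the two subspaces span $R^N$. QED

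Part a) is the decomposition commonly used in proximity theorems (Cook, Gerards, Schrijver, and Tardos (1986)). Its terms do not cancel on any form, and the $g_k$ are integer vectors. Consequently

$$\|v\|=\sum_k t_k\|g_k\|,\qquad\text{and}\qquad a\cdot v\ge t_k\ \text{ for every form a with } a\cdot g_k>0.\qquad(3)$$

## 3. The Rounded Gradient Method

Let A be a matrix whose rows are forms, let b be a real vector, and let $J\subseteq\{1,\ldots,N\}$. This section and the next concern the program P3(J):

$$\text{minimize } F(x)\quad\text{subject to}\quad Ax=b,\qquad x_j\ge0\ \text{ for } j\in J.$$

We assume that its set X of optimal solutions is not empty, and we let $d(x)=\min_{x^*\in X}\|x-x^*\|$. A direction g is **idle** if F is constant on every line parallel to g.

**Theorem 2:** Let Ax=b and $x^*\in X$. Suppose that g conforms to $x^*-x$, and that $x_j^*>0$ for every $j\in J$ with $g_j>0$. Then $F'(x)\cdot g\le0$, and equality implies that g is idle.

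**Proof:** The rows of A are forms that vanish on $x^*-x$, so Ag=0. Hence −g is a feasible direction at $x^*$, and $F'(x^*)\cdot g\le0$. By (2), $F'(x)\cdot g\le F'(x^*)\cdot g$. If $F'(x)\cdot g=0$, then equality holds in (2), so $g\in Z$. In that case $F'\cdot g$ is constant, and the constant is 0. QED

**Definition:** An integer vector $\bar w$ is a **K-rounding** of w if $\bar w\cdot g$ and $w\cdot g$ have the same sign (positive, negative or zero) for every integer vector g with $\|g\|\le K$.

Frank and Tardos (1987) compute a K-rounding whose components have $O(N^3+N^2\log K)$ digits, in a number of operations polynomial in N and log K. We recall their construction to show that it applies to real w.

If w=0, take $\bar w=0$. Otherwise let $u=w/|w|$ and $Q=2^{N^2}(4K)^N$, and use bisection to approximate u within 1/(4KQ) by a rational vector. The polynomial simultaneous approximation algorithm of Lenstra, Lenstra, and Lovász (1982), applied to this vector with tolerance 1/(4K), gives an integer q with $1\le q\le Q$ and an integer vector p with $|qu-p|\le1/(2K)$.

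The remainder $w'=qu-p$ vanishes wherever $u_j$ is 0 or ±1, so it has fewer nonzero components than w. If g is an integer vector with $\|g\|\le K$, then $|w'\cdot g|\le1/2$. The sign of $w\cdot g$ is therefore that of $p\cdot g$ when the latter is not 0, and that of $w'\cdot g$ otherwise. Round w′ recursively and take $\bar w=(K|\bar w'|+1)p+\bar w'$. Then $|\bar w|\le(3KQ)^N$.

Frank and Tardos round a linear objective once. We round the gradient at every point that we visit.

**Theorem 3:** Let Ax=b, let $\bar w$ be a D-rounding of F′(x), and let $V=\{j\in J: x_j<0\}$. Obtain c from $\bar w$ by subtracting $D|\bar w|+1$ from each component in V. Then

$$c\cdot(x-x^*)\ge d(x)/D\quad\text{for every } x^*\in X.\qquad(4)$$

**Proof:** Decompose $x^*-x=\sum t_kg_k$ by Theorem 1. Since $x^*-x$ is positive on V, every $g_k$ is nonnegative on V. If $g_k$ is positive somewhere on V, then

$$c\cdot g_k\le D|\bar w|-(D|\bar w|+1)=-1.$$

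Suppose instead that $g_k$ vanishes on V. For any $j\in J$ at which $g_k$ is positive we have $x_j^*>x_j\ge0$, so Theorem 2 applies. Moreover $c\cdot g_k=\bar w\cdot g_k$ is an integer with the sign of $F'(x)\cdot g_k$. Thus either $c\cdot g_k\le-1$, or else $c\cdot g_k=0$ and $g_k$ is idle.

Let I be the set of k with $c\cdot g_k=0$, and let $x'=x^*-\sum_{k\in I}t_kg_k$. Then Ax′=b and $F(x')=F(x^*)$. On V the point x′ agrees with $x^*$, and on the rest of J each of its components lies between those of x and $x^*$. So $x'\in X$, and

$$d(x)\le\|x'-x\|\le D\sum_{k\notin I}t_k\le D\,c\cdot(x-x^*).\qquad\text{QED}$$

The vector c has bounded size, while the right side of (4) does not involve the curvature of F. This makes the ellipsoid method converge in distance at a rate that is the same for all U-regular functions.

**Theorem 4:** Suppose that $Ax^0=b$, that r>0 and $r\ge d(x^0)$, and that 0<ε<1. A point x with Ax=b and $d(x)\le\varepsilon r$ can be found with $O(N^5\log(2NU)+N^2\log(1/\varepsilon))$ gradient evaluations. The number of other operations is polynomial in N, log U and log(1/ε).

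**Proof:** Use orthonormal coordinates on the manifold Ax=b, and let k be its dimension. If k=0 there is nothing to do. The vectors c of Theorem 3, and hence their projections on the manifold, have Euclidean length at most some $C\ge1$ with $\log C=O(N^3\log(2NU))$. Below, c denotes the projection.

Maintain an ellipsoid $\{z:(z-x)^TM(z-x)\le1\}$ that contains a fixed $x^*\in X$, starting from $x=x^0$ and $M=I/r^2$. At each step compute c at the center x, and let $\sigma=(c^TM^{-1}c)^{1/2}$. This is the largest value of $c\cdot(x-z)$ on the ellipsoid, so (4) gives $d(x)\le D\sigma$. Stop if $\sigma\le\varepsilon r/D$.

Otherwise retain the half of the ellipsoid where $c\cdot z\le c\cdot x$, which contains $x^*$ by (4). If k=1 this is bisection, and it stops within $\lceil\log_2(CD/\varepsilon)\rceil$ steps. If $k\ge2$, enclose the retained half by the usual update

$$x\leftarrow x-\frac{M^{-1}c}{(k+1)\sigma},\qquad M\leftarrow\Big(1-\frac1{k^2}\Big)\Big(M+\frac{2cc^T}{(k-1)\sigma^2}\Big),$$

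which multiplies det M by at least $e^{1/(k+1)}$.

At every update $c^Tc/\sigma^2\le\gamma$, where $\gamma=(CD/(\varepsilon r))^2$. By induction the trace of M never exceeds $2k^2\gamma$. After T updates, the inequality between the geometric and arithmetic means of the eigenvalues of M gives

$$r^{-2}e^{T/(k(k+1))}\le2k\gamma.$$

Hence $T\le k(k+1)\ln(2kC^2D^2/\varepsilon^2)$. QED

## 4. The Distance to the Optimum

Theorem 4 does not by itself give a bounded finite method, because an optimal variable can be positive and yet arbitrarily small. We need to learn the order of magnitude of $d(x^0)$ without trying one magnitude after another. Line searches can supply it.

A **line search** from x in direction h returns the least $t\ge0$ with $F'(x+th)\cdot h\ge0$. We request one only when such a t exists. **Polynomial work** will mean a number of arithmetic operations, gradient evaluations and line searches bounded by a polynomial in N and log U. We write $|x|_J$ for the largest $|x_j|$ with $j\in J$, or 0 if J is empty.

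We use the following result of Grötschel, Lovász, and Schrijver (1988, Theorem 6.4.1). Let $P\subseteq R^N$ be a polyhedron defined by rational inequalities, each of encoding length at most L. Suppose that an oracle, given a rational h, either confirms that $h\in P$ or returns a rational vector c with $c\cdot h>c\cdot g$ for all $g\in P$. Suppose also that the length of each answer is polynomially bounded in N, L and the length of h. Then a deterministic algorithm, given N and L, decides whether P is empty in time polynomial in N and L. In particular its questions have polynomial length.

**Theorem 5:** Let $Ax^0=b$. With polynomial work one can compute numbers r and $\Gamma\ge1$, with log Γ polynomially bounded in N and log U, such that

$$d(x^0)\le r\le\Gamma\max\{d(x^0),\,|x^0|_J\}.\qquad(5)$$

**Proof:** Choose $L=O(N+\log D)$ large enough to describe any single integer point g with $\|g\|\le D$. Run the emptiness algorithm, and answer each question h by the first of the following rules that applies.

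1) If $Ah\ne0$, return a row c of A or of −A with $c\cdot h>0$.

2) If $h_j<0$ for some $j\in J$, return $c=-e_j$.

3) Let h′ be the integer vector obtained from h by clearing denominators. Make a line search from $x^0$ in direction h′, and call the resulting point $x_h$. Return a K-rounding c of $F'(x_h)$, where $K=\max\{D,\|h'\|\}$. If c=0, end the run instead.

In case 3) we have $c\cdot h\ge0$, since $F'(x_h)\cdot h'\ge0$.

Let $d=d(x^0)$, and let $x^*$ be a point of X nearest to $x^0$. We first check that the line searches exist. If t>Ud and a is a form with $a\cdot h'>0$, then

$$a\cdot(x^0+th'-x^*)\ge t-Ud>0.$$

So h′ conforms to $x^0+th'-x^*$. It is also a feasible direction at $x^*$, and (2) gives $F'(x^0+th')\cdot h'\ge F'(x^*)\cdot h'\ge0$. The line search therefore returns some $t\le Ud$.

All of the answers are correct for the empty polyhedron, so the run ends after polynomial work. Let H be the largest of 1 and the numbers $\|h'\|$ that occurred; log H is polynomially bounded. Let s be the largest of $|x^0|_J$ and the numbers $U\|x_h-x^0\|$. Put

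$$r=NDs,\qquad\Gamma=NDU^2H.$$

The upper bound in (5) follows from $\|x_h-x^0\|\le UdH$.

For the lower bound, suppose that d>r. Decompose $x^*-x^0$ by Theorem 1. By (3), some term τg has $\tau\ge d/(ND)>s$. We show that every answer separated its question from g.

First, Ag=0. Next let $j\in J$. If $g_j<0$, then (3) gives $x_j^*\le x_j^0-\tau<0$, which is impossible. Thus g is nonnegative on J, and $c\cdot g\le0<c\cdot h$ in cases 1) and 2).

If $j\in J$ and $g_j>0$, then $x_j^*\ge x_j^0+\tau>0$. It follows that g is not idle, for otherwise $x^*-\delta g$ would be optimal and nearer to $x^0$ for small δ>0. For each point $x_h$ and each form a with $a\cdot g>0$, (3) gives

$$a\cdot(x^*-x_h)\ge\tau-U\|x_h-x^0\|>0.$$

So g conforms to $x^*-x_h$, and Theorem 2 gives $F'(x_h)\cdot g<0$. Hence $c\cdot g<0\le c\cdot h$ in case 3), and in particular $c\ne0$.

The algorithm therefore ran to completion and declared the polyhedron empty. But each of our answers was also correct for P={g}, which is a contradiction. QED

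The next theorem is the only place where a subproblem in more than one variable is needed.

**Theorem 6:** Suppose that $A\bar x=b$ and that $|\bar x|_J\le N|x^*|_J$ for every $x^*\in X$. Then

a) F has a minimizer on the manifold $\{x: Ax=b,\ x_j=\bar x_j\text{ for } j\in J\}$.

b) Given any such minimizer $x^0$, polynomial work suffices either to establish that $x^0\in X$, or to find $j\in J$ such that $x_j^*>0$ for some $x^*\in X$.

**Proof of part a):** Fix any $x^*\in X$ and any x on the manifold. Decompose $x^*-x$ by Theorem 1. Let u be the sum of the terms that vanish on J, and let u′ be the sum of the others. By (3), each term of u′ has $t_k\le|x^*-x|_J\le(N+1)|x^*|_J$. Hence

$$\|u'\|\le N(N+1)D\,|x^*|_J.\qquad(6)$$

For $0\le\theta<1$, each $g_k$ conforms to $(1-\theta)u+u'$, which equals $x^*-(x+\theta u)$. Applying Theorem 2 to the terms of u gives $F'(x+\theta u)\cdot u\le0$, so $F(x+u)\le F(x)$. The point $x+u=x^*-u'$ is on the manifold, and by (6) it lies in a compact set that does not depend on x. A minimizer therefore exists.

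**Proof of part b):** Take $x=x^0$ above. Each term of u is parallel to the manifold, so it has $F'(x^0)\cdot g_k=0$ and is idle by Theorem 2. Thus $x^*-u\in X$, and $d(x^0)\le\|u'\|$.

Compute r and Γ by Theorem 5, and let $\varepsilon=1/(3N(N+1)D\Gamma)$. If r=0, then $x^0\in X$. Suppose that r>0. Both $d(x^0)$ and $|x^0|_J$ are bounded by the right side of (6), so (5) gives

$$|x^*|_J\ge3\varepsilon r\quad\text{for every } x^*\in X.$$

In particular J is not empty. Use Theorem 4 to find a point x within εr of some $x^*\in X$, and choose $j\in J$ with $x_j$ largest. Since $x^*$ is nonnegative on J, we have $x_j\ge2\varepsilon r$, and therefore $x_j^*\ge\varepsilon r>0$. QED

## 5. The Growing Forest Method

We return to P1. An optimal solution allocates nothing where E(i,j)=0, so we keep one variable for each of the $N\le mn$ edges. Write Ex for the vector of potentials produced by x, and let F(x)=f(Ex).

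If f is U-regular, then F is UW-regular. Indeed, if a is an integer vector with $|a|\le U$, then $a\cdot Eg$ is a linear function of g with integer coefficients of size at most UW. So if g conforms to v with bound UW, then Eg conforms to Ev with bound U. Also, if g is outside the subspace Z of F, then Eg is outside the corresponding subspace of f. Sections 2–4 thus apply with UW in place of U.

For a forest G, let J(G) be the set of edges that join two different trees, counting isolated nodes as trees. Let R(G) be the problem of minimizing F subject to the row sums of P1, with allocations

- unrestricted in sign on G,
- nonnegative on J(G), and
- zero on all other edges.

This is a program P3(J(G)) whose matrix has entries 0 and 1. Algorithm A enlarges G one edge at a time and never removes an edge from it. The plan of collecting edges that must be tight at the optimum is taken from Orlin (2010) and Végh (2016).

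A1) Let G have no edges.

A2) Form a basis G′ by adding to G one edge from each row that G does not meet. Let $x^0$ solve P2(G′).

A3) Apply Theorem 6b) to R(G) and $x^0$. If it produces an edge, add that edge to G and go to A2.

A4) Compute Z. Minimize $F'(x^0)\cdot x$ over the allocations x that are feasible in P1 and have $x-x^0\in Z$. Output the minimizer and stop.

**Theorem 7:** Under the assumptions of section 1, let f be U-regular. Then Algorithm A outputs an exact optimal solution of P1 after solving P2 for at most m+n bases. The number of gradient evaluations, line searches and arithmetic operations is bounded by a polynomial in m, n, log U and log W.

**Proof:** Fix an optimal solution $\hat x$ of P1. Let

$$\mu=-f'(E\hat x),\qquad\lambda_i=\max_j\mu_jE(i,j),\qquad s_{ij}=\lambda_i-\mu_jE(i,j).$$

Then λ and μ are positive, $s\ge0$, and $s\cdot\hat x=0$ by the Kuhn–Tucker conditions. Call an edge tight if $s_{ij}=0$. For every x with the correct row sums, convexity gives

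$$F(x)\ge F(\hat x)+s\cdot x.\qquad(7)$$

We prove by induction that G is a forest of tight edges. This is true initially, so suppose that it is true on entering A2.

First we solve R(G) in principle. Suppose that $\hat x$ is positive on an edge outside G whose ends are in the same tree. That edge is tight, so it closes a cycle of tight edges. Alternately subtract and add $\theta/\lambda_i$ on the edges (i,j) of the cycle. The row sums do not change, and neither do the potentials, because $E(i,j)/\lambda_i=1/\mu_j$ on tight edges. A suitable θ reduces the allocation on the closing edge to 0.

Doing this for every such edge gives a point $\tilde x$ that is feasible in R(G) and has $E\tilde x=E\hat x$. Every feasible point of R(G) has $s\cdot x\ge0$. So (7) shows that $\tilde x$ is optimal in R(G), and that any edge of J(G) that is positive in an optimal solution of R(G) is tight.

Next we check the hypothesis of Theorem 6. Let $\bar x$ assign each $b_i$ to one edge of G′ in row i. Then $|\bar x|_{J(G)}$ is the largest $b_i$ among the rows that G does not meet, or 0 if there are none. All edges of such a row are in J(G), and every feasible point of R(G) puts at least $b_i/N$ on one of them. The hypothesis therefore holds. The manifold in Theorem 6 is exactly the feasible set of P2(G′), so $x^0$ exists.

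Any edge produced in A3 is thus tight and joins two trees, which completes the induction. A forest on m+n nodes has at most m+n−1 edges, so A2 is executed at most m+n times.

On reaching A4, both $x^0$ and $\tilde x$ are optimal in R(G). Then F is constant on the segment between them, so $\tilde x-x^0\in Z$. Since $E\hat x=E\tilde x$, we also have $\hat x-x^0\in Z$. On $x^0+Z$ the function F is affine with gradient $F'(x^0)$. The linear program in A4 therefore minimizes F over a set of feasible allocations that contains $\hat x$, and its solution is optimal in P1.

By Theorem 1b), the row space of the equations in that linear program is spanned by forms. Its reduced echelon matrix is consequently rational, with polynomially bounded length. The algorithm of Vavasis and Ye (1996) solves a linear program with a rational matrix, and with arbitrary real costs and right side, in a number of operations polynomial in the length of the matrix. So A4, like each execution of A3, takes polynomial work. QED

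No assumption of nondegeneracy or uniqueness was needed. The forest served to make the subproblems those of bases and to limit their number to m+n. Without it we obtain a result for general constraints.

**Theorem 8:** Let F be U-regular on $R^N$, let A be an integer matrix with at most N rows and entries of size at most U, and let b be real. Suppose that F attains its minimum on $\{x: Ax=b,\ x\ge0\}$. Then an exact minimizer can be found with polynomial work and at most N+1 subproblems. Each subproblem minimizes F subject to Ax=b with some variables held at given values.

**Proof:** Begin with $J=\{1,\ldots,N\}$. By linear algebra, find $\bar x$ minimizing $\sum_{j\in J}x_j^2$ subject to Ax=b. Then $|\bar x|_J\le\sqrt N\,|x^*|_J$ for every optimal $x^*$ of P3(J), so Theorem 6 applies.

If it produces an index j, delete j from J and repeat. An optimal solution with $x_j^*>0$ remains locally optimal when that constraint is dropped, and so remains optimal by convexity. The optimal value therefore never changes and is always attained.

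After at most N deletions, $x^0$ is optimal in P3(J). Every optimal solution of the original problem is also optimal in P3(J), and hence lies in $x^0+Z$. Finish with the linear program of step A4, using the constraints Ax=b and $x\ge0$. QED

When F is quadratic, the line searches and subproblems are linear algebra. Theorem 8 then bounds the total number of arithmetic operations by a polynomial in N and log U whenever the Hessian is a nonnegative combination of matrices $aa^T$ over forms a. The combination need not be known.

## 6. Implementation in the Exponential Case

Consider the moving target objective (1), omitting any column that the target visits with probability 0. Theorem 7 applies with U=1 to every path distribution. It also applies if the exponential for each path is replaced by any differentiable, strictly convex, decreasing function on R.

If the target moves as a Markov chain, the forward and backward recursions of Brown (1980) compute the gradient of (1) with n exponentials and $O(n^2)$ arithmetic operations. An approximation to the optimal allocation then requires no other subroutine.

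**Theorem 9:** Let f be (1) for a Markov target, and let 0<ε<1. A feasible allocation within distance $\varepsilon\sum b_i$ of an optimal allocation can be found with a number of arithmetic operations and exponentials polynomial in m, n, log W and log(1/ε). The bound does not depend on b or on the initial and transition probabilities.

**Proof:** We may assume that $\sum b_i>0$. Any feasible $x^0$ has $d(x^0)\le2\sum b_i$. Apply Theorem 4 with $r=2\sum b_i$ and accuracy ε/6. The negative components of the resulting x have total size at most d(x). Set them to 0, and scale down the other components of each row to restore its sum. This moves x by at most 2d(x), so the final distance is at most $3d(x)\le\varepsilon\sum b_i$. QED

## 7. Comparisons

Washburn's methods pass through feasible bases of decreasing value. Algorithm A gives up that property: its basic solutions may have negative components, and it spends much more effort choosing each entering edge. Our theorems therefore say nothing about the number of pivots made by his programs MANIFO and SIMPLX. Wolfe's closely related method for convex quadratic objectives takes exponentially many steps under several standard entering rules (Disser and Mosis (2026)). Our polynomials have high degree, and we make no claim about speed in practice.

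The results have three further limitations. They count operations on real numbers and do not bound the lengths of those numbers, as Cui, Li, and Miao (2026) do in the separable quadratic case. They treat P2(G) as a subroutine, although for a nonseparable f it generally couples the trees and has no closed form solution. Finally, while the number of bases is at most m+n regardless of U and W, the work between bases grows with log U and log W. We have not determined whether that dependence can be removed, or whether a comparable bound holds for every convex objective.
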